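\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\begin{document}
\title{Sharp Error Bounds for Group Regularized Rank Regression\\ under Arbitrary Error Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilcoxon rank regression with a group penalty can be tuned by simulating random permutations. Lin, Shi, Xiao and Zhang bounded its error by a multiple of $\sqrt{|\Omega|\log p/n}$, where $|\Omega|$ counts the coefficients in the active groups. Their theorem needs a density condition and a sample size quadratic in $|\Omega|$, and its failure probability is fixed by the tuning rule. We remove every condition on the common distribution of the errors, and prove matching upper and lower bounds in terms of one explicit modulus of that distribution. The upper bound yields the earlier theorem with a better rate. For sub-Gaussian designs with $s$ active groups out of $g$, a sorted group penalty attains the minimax rate $\sqrt{(|\Omega|+s\log(eg/s)+t)/n}$ with probability $1-12e^{-t}$ as soon as this quantity is below a constant. The tuning uses neither $s$, nor $t$, nor the error distribution, and the estimator tolerates adversarial responses. Sufficiently singular densities give faster rates, and atoms give exact recovery.
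\end{abstract}

\section{Introduction}
We study the linear model
\begin{equation}\label{eq:model}
y=X\beta^*+\epsilon,
\end{equation}
in which $X\in\R^{n\times p}$ has rows $X_i$, $n\ge2$, and the errors are i.i.d.\ with an unknown distribution function $F$. The coordinates are partitioned into groups $\G_1,\dots,\G_g$ of sizes $d_1,\dots,d_g$. The vector $\beta^*$ is nonzero on $s\ge1$ of these groups, whose union is $\Omega$. When $F$ may have heavy tails, a classical replacement for least squares is the Wilcoxon dispersion of \citet{Jaeckel}. Adding a norm $\Psi$ gives the estimator
\begin{equation}\label{eq:est}
\hat\beta\in\arg\min_{\beta\in\R^p}\{L(y-X\beta)+\lambda\Psi(\beta)\},\qquad
L(u):=\frac1{n(n-1)}\sum_{i\ne j}|u_i-u_j|.
\end{equation}

\citet{Wang} observed that the score of this loss has a known distribution, so that $\lambda$ can be simulated, and they analyzed the $\ell_1$ penalty. \citet{Cui} treated the nuclear norm. Both papers impose density conditions on the errors, as does the recent theory of unpenalized rank regression with general scores \citep{Tu}. The work closest to ours is \citet[Theorem~1]{Lin}, on the group Lasso. For bounded designs with a restricted eigenvalue (RE) condition, it gives an error of order $\sqrt{|\Omega|\log p/n}$. This result has four limitations.
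\begin{itemize}[itemsep=0pt]
\item The rate is that of the Lasso on $|\Omega|$ variables, so it shows no gain from grouping.
\item The failure probability is at least the level $\alpha_0$ of the simulated quantile, for which $0.1$ is recommended.
\item The density of $\epsilon_1-\epsilon_2$ must be bounded below on a prescribed interval.
\item The length of that interval forces $n\gtrsim|\Omega|^2\log p$.
\end{itemize}

Better rates are known for other losses, at a price in tuning or in assumptions. With Gaussian errors and equal group sizes, the minimax rate is $\sqrt{(|\Omega|+s\log(eg/s))/n}$ \citep{Lounici,Cai}. For Lipschitz losses, \citet{Alquier} obtain sharp sparse rates under a Bernstein condition. \citet{Dedieu} gives the group rate for a twice differentiable risk, with a penalty level that depends on the sparsity and on the confidence. Under coordinate sparsity, \citet{Minsker} and \citet{Sasai} adapt to the noise level and allow adversarial responses, but their adaptive procedures assume a finite variance.

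We show that \eqref{eq:est} needs no assumption on $F$, and we determine how its error depends on $F$. The relevant quantity is the \emph{noise modulus}
\begin{equation}\label{eq:omega}
\omega_F(a):=\sup\{x\ge0:\Phi(x)\le ax\},\qquad \Phi(x):=E\big(|x|-|\epsilon_1-\epsilon_2|\big)_+ .
\end{equation}
For every $F$ it satisfies $\omega_F(a)\le16\sigma_Fa$ when $a\le1/8$, where $\sigma_F$ is a median of $|\epsilon_1-\epsilon_2|$. Our main theorem bounds the error through $\omega_F$ for fixed designs. Under exactly the hypotheses of \citet{Lin}, the same argument gives their bound together with the missing gain from grouping. For sub-Gaussian designs and a sorted group penalty, it gives
\[
\|\hat\beta-\beta^*\|_2\le C\,\omega_F\bigg(C\sqrt{\frac{|\Omega|+s\log(eg/s)+t}{n}}\bigg)
\quad\text{with probability at least }1-12e^{-t}.
\]
We also prove a lower bound of the same form for each individual $F$, so the modulus describes the actual error of the estimator at strong signals. To our knowledge, no such characterization was available for regularized rank regression.

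Two observations drive the proofs. First, $\sqrt\Phi$ is the $L^2$ distance between $F$ and its translate. It is therefore subadditive, and this gives the rank loss curvature for every $F$. Second, the fluctuation of the loss is dominated, in the increasing convex order, by four times the same permutation process that is used for tuning.

Section~\ref{sec:fixed} contains the upper and lower bounds for fixed designs. Section~\ref{sec:random} treats sub-Gaussian designs, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\medskip
\noindent\textbf{Notation:} For $u\in\R^n$ put $u_{ij}=u_i-u_j$, and let $\Av$ denote the average over ordered pairs $i\ne j$. Thus $L(u)=\Av|u_{ij}|$. Define $\|u\|_\circ=(\Av u_{ij}^2)^{1/2}$, which equals $\sqrt{2/(n-1)}\,\|u-\bar u\mathbf 1\|_2$ with $\bar u$ the mean of $u$. The columns of $X$ in group $l$ form $X_{\G_l}$, and $\phi:=\max_l\|X_{\G_l}\|_\op^2/n$. The dual norm of $\Psi$ is $\Psi^d$. We write $\hat\gamma=\hat\beta-\beta^*$. Statements about $\hat\beta$ hold for all minimizers simultaneously.

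\section{Simulation-Based Tuning under Arbitrary Errors}\label{sec:fixed}
In this section $X$ is deterministic and $F$ is any distribution function.

\subsection{Regularizers and Tuning Parameter}
For a permutation $\pi$ of $\{1,\dots,n\}$ define the score vector
\[
z(\pi)_i=\frac{2(2\pi_i-n-1)}{n(n-1)} .
\]
Let $z$ be the score vector of the ranks of $\epsilon$, with ties broken at random, and let $S_n=-X^\top z$. By exchangeability these ranks form a uniform permutation, even if $F$ has atoms. Given $c_0>1$ and $0<\alpha_0<1$, the rule of \citet{Wang} and \citet{Lin} is
\begin{equation}\label{eq:lambda}
\lambda^*=c_0\min\{q:\pr(\Psi^d(S_n)\le q)\ge1-\alpha_0\}.
\end{equation}
We set $\bar c=2c_0/(c_0-1)$. As in those papers, the penalty level is always taken to be positive.

\begin{remark}\label{rem:mc}
If $\alpha_0<1/2$ and $X$ has two distinct rows, then $\lambda^*>0$. Indeed, exchanging the ranks of those rows changes $S_n$, so $\pr(S_n=0)\le1/2$. Theorem~\ref{thm:upper} allows any $\lambda\ge\lambda^*$, and so it also covers Monte Carlo tuning. By Hoeffding's inequality, the empirical version of \eqref{eq:lambda} from $N$ draws is at least the exact value at level $\alpha_0+h$, except with probability $e^{-2Nh^2}$.
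\end{remark}

We consider the group Lasso with weights $w_l>0$ and a sorted variant:
\[
\Psi_G(\beta)=\sum_{l=1}^g w_l\|\beta_{\G_l}\|_2,\qquad
\Psi_S(\beta)=\sum_{l=1}^g\sqrt{d_l}\,\|\beta_{\G_l}\|_2+\sum_{k=1}^g\mu_k\|\beta\|_{(k)} .
\]
Here $\mu_k=\sqrt{\log(eg/k)}$, and $\|\beta\|_{(k)}$ is the $k$th largest group norm. The last sum is a group SLOPE norm \citep{Brzyski}. Theorems~\ref{thm:upper} and~\ref{thm:lower} hold for any norm $\Psi$ that admits a seminorm $\Psi_\Omega$ and a constant $c_\Psi>0$ with
\begin{equation}\label{eq:P}
\Psi(\beta^*+\gamma)-\Psi(\beta^*)\ge\Psi(\gamma)-2\Psi_\Omega(\gamma),\qquad
\Psi_\Omega(\gamma)\le c_\Psi\|\gamma\|_2\qquad(\gamma\in\R^p).
\end{equation}

\begin{lemma}\label{lem:norms}
The norm $\Psi_G$ satisfies \eqref{eq:P} with $\Psi_\Omega(\gamma)=\sum_{\G_l\subset\Omega}w_l\|\gamma_{\G_l}\|_2$ and $c_\Psi^2=\sum_{\G_l\subset\Omega}w_l^2$. The norm $\Psi_S$ satisfies \eqref{eq:P} with $\Psi_\Omega=c_\Psi\|\cdot\|_2$ and $c_\Psi=\sqrt{|\Omega|}+\sqrt{2s\log(eg/s)}$. For every norm $\Psi\ge\Psi_S$,
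\[
\lambda^*\le8c_0\sqrt{\phi\log(2e/\alpha_0)/n}.
\]
\end{lemma}

\subsection{Finite-Sample Upper Bound}
Define the cones
\[
\Gamma_0=\{\gamma:\Psi(\gamma)\le\bar c\,\Psi_\Omega(\gamma)\},\qquad
\Gamma_1=\{\gamma:\Psi(\gamma)\le2\bar c\,c_\Psi\|\gamma\|_2\}.
\]
For $\Psi_G$, the cone $\Gamma_0$ is exactly that of \citet{Lin}. The larger cone $\Gamma_1$ is of the type used by \citet{BLT}.

\begin{assumption}[RE on a cone $\Gamma$]\label{ass:RE}
There is $\kappa>0$ such that $\|X\gamma\|_\circ\ge\kappa\|\gamma\|_2$ for all $\gamma\in\Gamma$.
\end{assumption}

Two further design quantities enter the bound. For $A>0$ let $\B_A=\{\gamma:\|X\gamma\|_\circ\le1,\ \Psi(\gamma)\le A\}$. We call $M>0$ a \emph{spread constant at radius $A$} if
\begin{equation}\label{eq:spread}
\Av\frac{u_{ij}^2}{1+|u_{ij}|/M}\ge\frac12\qquad\text{for all }u\in X\B_A\text{ with }\|u\|_\circ=1.
\end{equation}
A spread constant always exists; see Appendix~\ref{app:disc}. The effect of $o$ corrupted responses is measured by
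\[
\chi_o(A)=\sup_{u\in X\B_A}\ \max_{|O|\le o}\ \frac4{n(n-1)}\sum_{i\in O}\sum_{j=1}^n|u_{ij}| .
\]
The Cauchy--Schwarz inequality gives $\chi_o(A)\le4\sqrt{o/n}$ for every design.

\begin{theorem}\label{thm:upper}
Let $F$ be arbitrary, let $\Psi$ satisfy \eqref{eq:P}, and let $\lambda\ge\lambda^*$. Fix $t>0$ and
\[
\rho\ge\frac{\lambda c_\Psi}\kappa+\delta_t,\qquad \delta_t:=12\sqrt{\frac{t+1-\log(1-\alpha_0)}n}.
\]
Let $M$ be a spread constant at the radius $A$ specified below. Then
\begin{equation}\label{eq:main}
\max\big\{\kappa\|\hat\beta-\beta^*\|_2,\ \|X(\hat\beta-\beta^*)\|_\circ\big\}\le\frac1M\,\omega_F(16\bar cM\rho)
\end{equation}
holds in each of the following cases.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item With probability at least $1-\alpha_0-e^{-t}$, if Assumption~\ref{ass:RE} holds on $\Gamma_0$ and $A=\bar cc_\Psi/\kappa$.
\item With probability at least $1-2e^{-t}$, if Assumption~\ref{ass:RE} holds on $\Gamma_1$ and $A=2\bar c\rho/\lambda$.
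\item As in (b), simultaneously for all ways of replacing at most $o$ responses by arbitrary values, if in addition $\rho\ge\lambda c_\Psi/\kappa+\delta_t+\chi_o(A)$.
\end{enumerate}
If $128\bar cM\rho\le1$, the right side of \eqref{eq:main} is at most $256\bar c\,\sigma_F\rho$.
\end{theorem}

In part (b) the level $\alpha_0$ no longer limits the confidence. For least squares, this phenomenon is due to \citet{BLT}; see also \citet{BT}. Combining Theorem~\ref{thm:upper} with Lemma~\ref{lem:norms} gives the following rate directly.

\begin{corollary}\label{cor:sorted}
In Theorem~\ref{thm:upper}(b) take $\Psi=\Psi_S$, $\lambda=\lambda^*$, $t\ge1$ and $\rho=\lambda^*c_\Psi/\kappa+\delta_t$. If $128\bar cM\rho\le1$, then for every $F$, with probability at least $1-2e^{-t}$,
\[
\|\hat\beta-\beta^*\|_2\le\frac{C(c_0,\alpha_0)\,\sigma_F}{\kappa}\bigg\{\frac{\sqrt\phi}{\kappa}\sqrt{\frac{|\Omega|+s\log(eg/s)}n}+\sqrt{\frac tn}\bigg\}.
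\]
\end{corollary}

We next compare with \citet{Lin} under their own hypotheses. Let $\Psi=\Psi_G$, $c_p=\max_l\sqrt{d_l}/w_l$ and $\mathcal E=n^{-1}\log p+\sqrt{n^{-1}\log p}$. They assume $p\ge2/\alpha_0$ and the following.
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item The columns of $X$ are centered, the entries are at most $b_1$ in absolute value, and $\|X\gamma\|_2^2\ge nb_2\|\gamma\|_2^2$ on $\Gamma_0$.
\item The errors have a density, and the density of $\epsilon_1-\epsilon_2$ is at least $b_3$ on $[-W,W]$, where $W=34b_1^2c_0\bar c^2c_p^2c_\Psi^2\mathcal E/(b_2b_3)$.
\end{enumerate}
Put $\nu_n=2(n+1)/\{\sqrt3\,n(n-1)\}$, so that $\nu_n\le4/n$, and
\[
q_t=\nu_n\Big\{\max_l\frac{\|X_{\G_l}\|_F}{w_l}+\sqrt{2(t+1+\log g)}\,\max_l\frac{\|X_{\G_l}\|_\op}{w_l}\Big\}.
\]

\begin{corollary}\label{cor:Lin}
Assume (A1), (A2) and $p\ge2/\alpha_0$, and take $\lambda=\lambda^*$. If $\log(1/\alpha_0)\le t\le n\mathcal E^2$, then with probability at least $1-\alpha_0-e^{-t}$,
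\[
\|\hat\beta-\beta^*\|_2\le\frac{4c_0\bar c}{b_2b_3}\,c_\Psi q_t\le\frac{16b_1c_0\bar c}{b_2b_3}\,c_\Psi c_p\mathcal E .
\]
\end{corollary}

At $t=n\mathcal E^2$, the outer inequality is Theorem~1 of \citet{Lin}, with $16$ in place of $17$. The gain lies in the inner inequality. For groups of size $d$ with equal weights, $c_\Psi q_t\lesssim\sqrt{\phi s(d+\log g+t)/n}$. When $\phi$ is bounded and $t=\log p$, this replaces $sd\log p$ by $s(d+\log p)$.

\subsection{A Matching Lower Bound}
The next result needs no RE condition. It measures the shrinkage bias at strong signals, as \citet{Bellec} did for least squares.

\begin{theorem}\label{thm:lower}
Let $F$ be arbitrary, let $\Psi$ satisfy \eqref{eq:P}, and let $\lambda\ge\lambda^*$. Put $v=\beta^*/\|\beta^*\|_2$. Choose $\kappa_v>0$ and $m\ge1$ with $\|Xv\|_\circ\le\kappa_v$ and $L(Xv)\le\kappa_v/m$, and set $\rho_v=\lambda\Psi(v)/\kappa_v$. With probability at least $1-\alpha_0-\exp(-n\rho_v^2/128)$,
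\[
\|\hat\beta-\beta^*\|_2\ge\frac{\Psi(v)}{4c_\Psi}\min\Big\{\|\beta^*\|_2,\ \frac1{\kappa_vm}\,\omega_F\Big(\frac{m\rho_v}8\Big)\Big\}.
\]
\end{theorem}

The choice $m=1$ is always allowed. For either of our penalties, every set of active groups carries a unit vector with
\begin{equation}\label{eq:v}
\Psi(v)\ge c_\Psi/3 .
\end{equation}
For $\Psi_G$, take group norms $w_l/c_\Psi$. For $\Psi_S$, take the better of $\sqrt{d_l/|\Omega|}$ and $s^{-1/2}$. Suppose that $M$, $\kappa$ and $\kappa_v$ are of constant order and $\delta_t\lesssim\lambda c_\Psi$. Then the error at a strong signal in direction $v$ lies between $c\,\omega_F(c\lambda c_\Psi)$ and $C\omega_F(C\lambda c_\Psi)$, with constants that do not depend on $F$. Appendix~\ref{app:disc} shows that the dependence on $M$ in \eqref{eq:main} is also attained.

\section{The Minimax Rate for Sub-Gaussian Designs}\label{sec:random}
For sub-Gaussian designs the spread constant is bounded, and the quadratic sample size requirement disappears.

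\begin{assumption}\label{ass:random}
The rows $X_i=\Sigma^{1/2}Z_i$ are i.i.d.\ and independent of $\epsilon$. The $Z_i$ are centered and isotropic, with $\|\langle Z_i,\theta\rangle\|_{\psi_2}\le K\|\theta\|_2$ for all $\theta$. Moreover, $\lambda_{\min}(\Sigma)\ge1/K$, and $\|\Sigma_{\G_l\G_l}\|_\op\le K$ and $d_l\le n$ for all $l$.
\end{assumption}

There is no bound on $\lambda_{\max}(\Sigma)$, so equicorrelated designs with bounded group sizes are included.

\begin{theorem}\label{thm:random}
Let Assumption~\ref{ass:random} hold and let $F$ be arbitrary. Take $\Psi=\Psi_S$, or $\Psi=\Psi_G$ with $w_l\ge\sqrt{d_l}+\sqrt{\log(eg)}$, and take $\lambda=\max\{\lambda^*,n^{-1/2}\}$. Allow an adversary who sees $(X,y)$ to replace $o\ge0$ responses. For $t\ge1$ put
\[
\rho_n=\sqrt{\frac{c_\Psi^2+t}n}+\frac on\sqrt{\log\frac{en}o},
\]
where the last term is zero if $o=0$. The following hold with constants $c,C>0$ depending only on $K,c_0,\alpha_0$.
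\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item With probability at least $1-12e^{-t}$, $\|\hat\beta-\beta^*\|_2\le C\omega_F(C\rho_n)$. If $\rho_n\le c$, this is at most $16C^2\sigma_F\rho_n$.
\item If $o=0$ and $\alpha_0<1/2$, the same bound holds for $\lambda=\lambda^*$ with probability at least $1-\alpha_0-12e^{-t}$.
\item If $o=0$, $\|\Sigma_{\Omega\Omega}\|_\op\le K$, and $v=\beta^*/\|\beta^*\|_2$ satisfies \eqref{eq:v}, then
\[
\|\hat\beta-\beta^*\|_2\ge c\min\big\{\|\beta^*\|_2,\ \omega_F(c\,c_\Psi/\sqrt n)\big\}
\]
with probability at least $1-\alpha_0-e^{-cc_\Psi^2}-2e^{-n}$.
\end{enumerate}
\end{theorem}

We record some special cases.
\begin{enumerate}[label=(\arabic*),itemsep=2pt]
\item \emph{Sorted penalty.} Here $c_\Psi^2\asymp|\Omega|+s\log(eg/s)$. One convex program attains the Gaussian minimax rate for every $F$, with $\sigma_F$ in place of the standard deviation, once $n\gtrsim c_\Psi^2+t$.
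\item \emph{The estimator of \citet{Lin}.} With $\lambda=\lambda^*$, multiplying all weights by a constant does not change $\hat\beta$. Part (b) therefore covers their weights $\sqrt{d_l}$. For equal group sizes it gives the rate $\sqrt{(|\Omega|+s\log g+t)/n}$ as soon as this quantity is below a constant.
\item \emph{Coordinate sparsity.} For singleton groups and $\Psi_S$, part (a) has the three terms obtained by \citet{Sasai}, with no moment condition and no scale estimation.
\item \emph{Singular errors.} As $a\downarrow0$, we have $\omega_F(a)\asymp a/\log(1/a)$ for $\chi^2_1$ errors, and $\omega_F(a)\asymp a^{1/(2\xi)}$ for gamma errors of shape $\xi<1/2$. The rate is then faster than the Gaussian one. If $\pr(\epsilon_1=\epsilon_2)>C\rho_n$, part (a) gives $\hat\beta=\beta^*$ exactly.
\end{enumerate}

\section{Conclusion}\label{sec:conc}
Group regularized rank regression with simulation-based tuning is valid for every i.i.d.\ error distribution. On well-conditioned, well-spread designs, its error at strong signals is described from both sides by $\omega_F$. The sorted penalty adapts to the group sparsity and to the confidence level.

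Some limits should be noted. Theorem~\ref{thm:lower} concerns this estimator, and other procedures may do better for particular singular laws. Removing $\alpha_0$ from the failure probability uses the larger cone $\Gamma_1$. We have not optimized the constants, and we do not claim that the contamination term is optimal; see \citet{Diak} for that question.

\begin{thebibliography}{99}\small
\bibitem[Alon and Yuster(1995)]{AY} N. Alon and R. Yuster. The 123 theorem and its extensions. \emph{J. Combin. Theory Ser. A} 72, 1995.
\bibitem[Alquier et~al.(2019)]{Alquier} P. Alquier, V. Cottet and G. Lecu\'e. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. \emph{Ann. Statist.} 47, 2019.
\bibitem[Bellec(2018)]{Bellec} P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv preprint, 2018.
\bibitem[Bellec et~al.(2018)]{BLT} P. C. Bellec, G. Lecu\'e and A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46, 2018.
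\bibitem[Bellec and Tsybakov(2016)]{BT} P. C. Bellec and A. B. Tsybakov. Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.
\bibitem[Belloni and Chernozhukov(2011)]{BC} A. Belloni and V. Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} 39, 2011.
\bibitem[Brzyski et~al.(2019)]{Brzyski} D. Brzyski, A. Gossmann, W. Su and M. Bogdan. Group SLOPE: adaptive selection of groups of predictors. \emph{J. Amer. Statist. Assoc.} 114, 2019.
\bibitem[Cai et~al.(2022)]{Cai} T. T. Cai, A. R. Zhang and Y. Zhou. Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. \emph{IEEE Trans. Inform. Theory} 68, 2022.
\bibitem[Cui et~al.(2023)]{Cui} X. Cui, L. Shi, W. Zhong and C. Zou. Robust high-dimensional low-rank matrix estimation: optimal rate and data-adaptive tuning. \emph{J. Mach. Learn. Res.} 24(350), 2023.
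\bibitem[Dedieu(2019)]{Dedieu} A. Dedieu. Improved error rates for sparse (group) learning with Lipschitz loss functions. arXiv:1910.08880.
\bibitem[Diakonikolas et~al.(2026)]{Diak} I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia and D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\bibitem[d'Orsi et~al.(2021)]{dOrsi} T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer and S. Tiegel. Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966.
\bibitem[Hsu et~al.(2012)]{HKZ} D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17, 2012.
\bibitem[Jaeckel(1972)]{Jaeckel} L. A. Jaeckel. Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Ann. Math. Statist.} 43, 1972.
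\bibitem[Lecu\'e and Mendelson(2018)]{LM} G. Lecu\'e and S. Mendelson. Regularization and the small-ball method I: sparse recovery. \emph{Ann. Statist.} 46, 2018.
\bibitem[Ledoux and Talagrand(1991)]{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Liaw et~al.(2017)]{Liaw} C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2017.
\bibitem[Lin et~al.(2025)]{Lin} M. Lin, M. Shi, Y. Xiao and Q. Zhang. Efficient group Lasso regularized rank regression with simulation-based tuning. arXiv:2510.11546.
\bibitem[Lounici et~al.(2011)]{Lounici} K. Lounici, M. Pontil, S. van de Geer and A. B. Tsybakov. Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.} 39, 2011.
\bibitem[Minsker et~al.(2022)]{Minsker} S. Minsker, M. Ndaoud and L. Wang. Robust and tuning-free sparse linear regression via square-root Slope. arXiv:2210.16808.
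\bibitem[Sz\'ekely and Rizzo(2013)]{SR} G. J. Sz\'ekely and M. L. Rizzo. Energy statistics: a class of statistics based on distances. \emph{J. Statist. Plann. Inference} 143, 2013.
\bibitem[Talagrand(1995)]{Tal} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 1995.
\bibitem[Sasai and Fujisawa(2025)]{Sasai} T. Sasai and H. Fujisawa. An easily tunable approach to robust and sparse high-dimensional linear regression. arXiv:2506.12591.
\bibitem[Tu et~al.(2026)]{Tu} J. Tu, S. Wu, Y. Zhang and W.-X. Zhou. Generalized rank regression. arXiv:2605.23318.
\bibitem[Wang et~al.(2020)]{Wang} L. Wang, B. Peng, J. Bradic, R. Li and Y. Wu. A tuning-free robust and efficient approach to high-dimensional regression. \emph{J. Amer. Statist. Assoc.} 115, 2020.
\end{thebibliography}

\appendix
\section{Discussion of the Noise Modulus and the Spread Constant}\label{app:disc}
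Write $\zeta=\epsilon_1-\epsilon_2$. The function $\Phi$ is convex, with $\Phi(0)=0$ and $\Phi(x)\le|x|$. Hence, for $x\ge0$, we have $\Phi(x)\le ax$ if and only if $x\le\omega_F(a)$. Also, $\omega_F$ is nondecreasing and is infinite for $a\ge1$.

The second identity below is Cram\'er's formula for the energy distance \citep{SR}. Part (ii) is akin to the inequalities of \citet{AY} for the distribution of $|\zeta|$.

\begin{lemma}\label{lem:noise}
For every $F$ and all $x,\theta\ge0$ the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Phi(x)=E(|\zeta\pm x|-|\zeta|)=\int\{F(y+x)-F(y)\}^2\,dy$.
\item $\dfrac{\theta^2}{1+\theta}\Phi(x)\le\Phi(\theta x)\le(\theta+\theta^2)\Phi(x)$.
\item $\omega_F(a)=0$ if $a<\pr(\zeta=0)$, and $\omega_F(a)\le16\sigma_Fa$ if $a\le1/8$.
\item If $\zeta$ has density at least $b_3$ on $[-W,W]$, then $\omega_F(a)\le a/b_3$ for $a<b_3W$.
\end{enumerate}
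\end{lemma}
\begin{proof}
(i) The first identity follows from the symmetry of $\zeta$ and from $|\zeta-x|+|\zeta+x|=2\max(|\zeta|,x)$. For the second, take expectations in
\[
(x-|\epsilon_1-\epsilon_2|)_+=\int\mathbb I\{y<\epsilon_1\le y+x\}\,\mathbb I\{y<\epsilon_2\le y+x\}\,dy .
\]

(ii) By (i) and the triangle inequality in $L^2$, $\Phi(x)\le k^2\Phi(x/k)$ for all integers $k\ge1$. For $\theta>0$ take $k=\lceil1/\theta\rceil\le1+1/\theta$. Since $k\theta\ge1$, convexity gives
\[
\Phi(\theta x)\ge k\theta\,\Phi(x/k)\ge\frac\theta k\,\Phi(x)\ge\frac{\theta^2}{1+\theta}\Phi(x).
\]
Replacing $(\theta,x)$ by $(1/\theta,\theta x)$ gives the upper bound.

(iii) The first claim follows from $\Phi(x)\ge x\pr(\zeta=0)$. It implies the second when $\sigma_F=0$. Otherwise $\Phi(2\sigma_F)\ge\sigma_F/2$, and (ii) gives $\Phi(x)\ge x^2/(8\sigma_F+4x)$. So $\Phi(x)\le ax$ forces $x\le8a\sigma_F+4ax$, and hence $x\le16a\sigma_F$.

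(iv) Integration gives $\Phi(x)\ge b_3x^2>ax$ for $a/b_3<x\le W$.
\end{proof}

\paragraph{Examples.} If $F$ has a density $f\in L^2$, then $\{F(\cdot+x)-F\}/x\to f$ in $L^2$ as $x\downarrow0$. Thus $\omega_F(a)\sim a/\int f^2$, which is the classical Wilcoxon scale. For a gamma law of shape $\xi\le1/2$, split the integral in (i) at $y=x$. This gives $\Phi(x)\asymp x^{1+2\xi}+x^2\int_x^\infty f^2$ for small $x$. The order is $x^{1+2\xi}$ if $\xi<1/2$ and $x^2\log(1/x)$ if $\xi=1/2$, which yields the moduli quoted in Section~\ref{sec:random}.

\paragraph{The spread constant.} Jensen's inequality with weights $u_{ij}^2$ shows that the left side of \eqref{eq:spread} is at least $(1+\Av|u_{ij}|^3/M)^{-1}$. So any uniform bound on $\Av|u_{ij}|^3$, or on $\max|u_{ij}|$, is a spread constant. This relates $M$ to the restricted nonlinearity coefficient of \citet{BC} and to the spreadness condition of \citet{dOrsi}. The value $M=n$ always works. Under (A1) one may take
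\begin{equation}\label{eq:Mb}
M=2b_1c_pA,
\end{equation}
because $|(X_i-X_j)^\top\gamma|\le2b_1c_p\Psi_G(\gamma)$.

\paragraph{The dependence on $M$ is attained.} Let $n=2^k$ and $X_{ij}=(-1)^{\langle i,j\rangle}$ for $i,j\in\mathbb F_2^k$ with $j\ne0$. Then (A1) holds with $b_1=b_2=1$. Let $\Omega$ be an affine subspace of size $q$ that avoids $0$. Take any partition in which $\Omega$ is a union of groups, and $\Psi=\Psi_G$ with $w_l=\sqrt{d_l}$. By Parseval's identity,
\[
\Psi^d(S_n)^2\ge\frac{\|S_n\|_2^2}{n-1}=\frac{4(n+1)}{3(n-1)^2},
\]
so $\lambda^*\ge n^{-1/2}$. Let $v=q^{-1/2}\mathbf 1_\Omega$. Then $\Psi(v)=c_\Psi=\sqrt q$, and $Xv$ has exactly $n/q$ nonzero entries, each of modulus $\sqrt q$. Hence $L(Xv)\le2/\sqrt q$, and $\kappa_v=2$, $m=\sqrt q$ are admissible. Let $\beta^*$ be a positive multiple of $v$. Theorem~\ref{thm:lower}, and Theorem~\ref{thm:upper}(a) with $t=q$ and \eqref{eq:Mb}, give
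\[
\frac14\min\Big\{\|\beta^*\|_2,\frac{\omega_F(\lambda^*q/16)}{2\sqrt q}\Big\}\le\|\hat\gamma\|_2\le\frac{\omega_F(C\lambda^*q)}{\sqrt q}
\]
with probability at least $1-2\alpha_0-2e^{-q/512}$, where $C=C(c_0,\alpha_0)$. If $q\ge16\sqrt n$, the left side equals $\|\beta^*\|_2/4$, even without noise. So under (A1) alone, this estimator does need a sample size quadratic in $|\Omega|$.

\section{Proof of the Upper Bound (Theorem~\ref{thm:upper})}
Define
\[
R(u)=L(\epsilon-u)-L(\epsilon),\qquad D(\gamma)=R(X\gamma)+\lambda\{\Psi(\beta^*+\gamma)-\Psi(\beta^*)\}.
\]
The function $D$ is convex, vanishes at $0$, and is minimized at $\hat\gamma$. Since $|R(u)|\le L(u)$, its mean exists, and Lemma~\ref{lem:noise}(i) gives $\bar R(u):=ER(u)=\Av\Phi(u_{ij})$. By the rearrangement inequality, $L(u)=\max_\pi\langle z(\pi),u\rangle$, and $L(\epsilon)=\langle z,\epsilon\rangle$. Therefore
\begin{equation}\label{eq:subgrad}
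R(u)\ge-\langle z,u\rangle\qquad(u\in\R^n).
\end{equation}

We need four supporting lemmas. The first compares the fluctuation of the loss with the simulated score. Its matching and contraction steps are as in \citet{Wang} and \citet{Lin}; the added step is the return to $z$.

\begin{lemma}\label{lem:contr}
Let $T\subset\R^n$ be compact with $0\in T$. For every convex nondecreasing $\psi:\R\to\R$,
\[
E\psi\Big(\sup_{u\in T}\{\bar R(u)-R(u)\}\Big)\le E\psi\Big(4\sup_{u\in T}\langle z,u\rangle\Big).
\]
\end{lemma}
\begin{proof}
Let $n'=\lfloor n/2\rfloor$. Take an independent uniform permutation $\pi$, and put $(i_k,j_k)=(\pi_{2k-1},\pi_{2k})$ for $k\le n'$. Let
\[
h_k(u)=|\epsilon_{i_k}-\epsilon_{j_k}-u_{i_kj_k}|-|\epsilon_{i_k}-\epsilon_{j_k}|,
\]
and define $h_k'$ in the same way from an independent copy $\epsilon'$. Then $\bar R(u)-R(u)$ is the expectation over $(\pi,\epsilon')$ of $\frac1{n'}\sum_k\{h_k'(u)-h_k(u)\}$. Given $\pi$, the summands are independent symmetric processes. We may therefore multiply them by independent Rademacher signs $\varsigma_k$. By Jensen's inequality and convexity, the left side of the claim is at most
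\[
E\psi\Big(\frac2{n'}\sup_{u\in T}\sum_k\varsigma_kh_k(u)\Big).
\]
The contraction inequality \citep[(4.20) in the proof of Theorem~4.12]{LT} states that $E\psi(\sup_x\sum_k\varsigma_k\varphi_k(x_k))\le E\psi(\sup_x\sum_k\varsigma_kx_k)$. It holds for suprema over a bounded set, convex nondecreasing $\psi$, and $1$-Lipschitz $\varphi_k$ with $\varphi_k(0)=0$. Applied given $(\pi,\epsilon)$, it replaces $h_k(u)$ by $u_{i_k}-u_{j_k}$.

The vector $\sum_k\varsigma_k(e_{i_k}-e_{j_k})$ has the same law as $\sign(z)$. The positive values of $2i-n-1$, $1\le i\le n$, have mean $n-n'$. Hence
\[
\frac2{n'}\sign(z)=4\theta\,E\{z\mid\sign(z)\},\qquad\theta=\frac{n(n-1)}{4n'(n-n')}\le1 .
\]
The suprema are nonnegative, so we may drop $\theta$. A second use of Jensen's inequality finishes the proof.
\end{proof}

The second lemma turns a single quantile into a bound at all confidence levels.

\begin{lemma}\label{lem:tal}
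Let $\lambda\ge\lambda^*$. There is a function $\Delta\ge0$ of $z$ such that
\[
\langle z,X\gamma\rangle\le\frac\lambda{c_0}\Psi(\gamma)+\Delta\|X\gamma\|_\circ\quad\text{for all }\gamma,
\]
and $\pr\big(\Delta>12\sqrt{\{x-\log(1-\alpha_0)\}/n}\big)\le e^{-x}$ for all $x>0$.
\end{lemma}
\begin{proof}
The set $\mathcal P=\{\tau:\Psi^d(X^\top z(\tau))\le\lambda/c_0\}$ of permutations has probability at least $1-\alpha_0$. Let $h(\pi)$ be the point of least Euclidean norm in the convex hull of the vectors $(\mathbb I\{\pi_i\ne\tau_i\})_{i\le n}$, $\tau\in\mathcal P$. For uniform $\pi$, \citet[Theorem~5.1]{Tal} proves that $E\exp(\|h(\pi)\|_2^2/16)\le1/\pr(\mathcal P)$.

Let $z'$ be the corresponding convex combination of the $z(\tau)$. Then $\Psi^d(X^\top z')\le\lambda/c_0$. Scores lie in $[-2/n,2/n]$, so $|z(\pi)_i-z_i'|\le4h_i(\pi)/n$. Since $z(\pi)-z'$ is orthogonal to $\mathbf 1$,
\[
\langle z(\pi)-z',u\rangle\le\frac4n\|h(\pi)\|_2\sqrt{n/2}\,\|u\|_\circ .
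\]
Take $\Delta=\sqrt{8/n}\,\|h(\pi)\|_2$. Markov's inequality gives the tail bound, because $8\cdot16\le12^2$.
\end{proof}

The third lemma transfers tail bounds through the comparison in Lemma~\ref{lem:contr}.

\begin{lemma}\label{lem:transfer}
Suppose $E(Y'-y)_+\le E(Y-y)_+$ for all real $y$. Suppose also that $\pr(Y>a+b\sqrt{x+x_0})\le e^{-x}$ for all $x>0$, where $b>0$ and $x_0\ge0$. Then $\pr(Y'>a+b\sqrt{t+1+x_0})\le e^{-t}$ for all $t>0$.
\end{lemma}
\begin{proof}
Put $y=a+b\sqrt{t+1+x_0}$ and $h=b/(2\sqrt{t+1+x_0})$. Let $U$ be standard exponential. Then $Y$ is stochastically smaller than $a+b\sqrt{U+x_0}$, which is at most $y+h(U-t-1)$ by concavity. Thus $\pr(Y'>y)\le E(Y'-y+h)_+/h\le E(U-t)_+=e^{-t}$.
\end{proof}

The fourth lemma bounds the dual of the sorted norm.

\begin{lemma}\label{lem:dual}
Let $V$ be a random vector with $\pr\{\|V_{\G_l}\|_2>b(\sqrt{d_l}+\sqrt{2x})\}\le e^{-x}$ for all $l$ and $x>0$, where $b>0$. Then $E\Psi_S^d(V)\le3b$, and $\Psi_S^d(V)\le2b\sqrt{\log(2e/\alpha_0)}$ with probability at least $1-\alpha_0$.
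\end{lemma}
\begin{proof}
Put $Y_l=(\|V_{\G_l}\|_2/b-\sqrt{d_l})_+$ and $H=g^{-1}\sum_le^{Y_l^2/4}$. Then $H\ge1$ and $EH\le2$. The $k$th largest $Y_l$ satisfies $Y_{(k)}^2\le4\log(gH/k)\le4\mu_k^2\log(eH)$. By rearrangement,
\[
\langle V,\beta\rangle\le b\sum_l(\sqrt{d_l}+Y_l)\|\beta_{\G_l}\|_2\le2b\sqrt{\log(eH)}\,\Psi_S(\beta).
\]
Jensen's and Markov's inequalities give the two claims.
\end{proof}

We also use the inequality of \citet[Theorem~2.1]{HKZ}. If $Ee^{\langle\theta,Y\rangle}\le e^{\nu^2\|\theta\|_2^2/2}$ for all $\theta$, it implies for every matrix $B$ that
\begin{equation}\label{eq:HKZ}
\pr\big\{\|BY\|_2>\nu(\|B\|_F+\sqrt{2x}\,\|B\|_\op)\big\}\le e^{-x}\qquad(x>0).
\end{equation}
This applies to $Y=z$ with $\nu=\nu_n$. To see this, let $U$ have i.i.d.\ uniform entries on $[-1,1]$ with ranks $\pi$. Then $z(\pi)=\sqrt3\,\nu_nE(U\mid\pi)$ and $Ee^{\theta U_1}\le e^{\theta^2/6}$, so Jensen's inequality gives the required moment bound.

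\begin{proof}[Proof of Lemma~\ref{lem:norms}]
The claim for $\Psi_G$ follows from the triangle and Cauchy--Schwarz inequalities. It also handles the first sum in $\Psi_S$.

For the second sum $J(\beta)=\sum_k\mu_k\|\beta\|_{(k)}$ we argue as in \citet{BLT}. The value $J(\beta^*+\gamma)$ is a maximum over assignments of the weights to groups. Assign $\mu_1,\dots,\mu_s$ to the active groups in decreasing order of $\|\beta^*_{\G_l}\|_2$. Assign the other weights in decreasing order of $\|\gamma_{\G_l}\|_2$. This gives
\[
J(\beta^*+\gamma)-J(\beta^*)\ge\sum_{k>s}\mu_k\|\gamma\|_{(k)}-\sum_{k\le s}\mu_k\|\gamma\|_{(k)}\ge J(\gamma)-2\Big(\sum_{k\le s}\mu_k^2\Big)^{1/2}\|\gamma\|_2 .
\]
Since $s!\ge(s/e)^s$, we have $\sum_{k\le s}\mu_k^2\le2s\log(eg/s)$. This proves \eqref{eq:P}.

By \eqref{eq:HKZ}, Lemma~\ref{lem:dual} applies to $S_n$ with $b=4\sqrt{\phi/n}$. The bound on $\lambda^*$ follows because $\Psi\ge\Psi_S$ implies $\Psi^d\le\Psi_S^d$.
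\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $r_0$ be the right side of \eqref{eq:main}, which we may assume finite. It suffices to prove the bound with each fixed $r>r_0$ in place of $r_0$. Indeed, the upper limit of the resulting events along a sequence $r\downarrow r_0$ has at least the required probability. By the definition of $\omega_F$,
\begin{equation}\label{eq:r}
\frac{\Phi(Mr)}{2M^2}>8\bar c\rho r .
\end{equation}
We use the identities $1-1/c_0=2/\bar c$ and $\bar c/c_0=\bar c-2$.

\smallskip\noindent\textbf{Bound for the mean.}
Let $u\in X\B_A$ with $\|u\|_\circ=1$. Apply Lemma~\ref{lem:noise}(ii) with $x=Mr$ and $\theta=|u_{ij}|/M$, and then \eqref{eq:spread}. This gives
\[
\bar R(ru)\ge\frac{\Phi(Mr)}{M^2}\Av\frac{u_{ij}^2}{1+|u_{ij}|/M}\ge\frac{\Phi(Mr)}{2M^2}.
\]
Put $\eta=\sup_{\gamma\in r\B_A}\{\bar R(X\gamma)-R(X\gamma)\}$. Together with \eqref{eq:P}, we obtain
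\begin{equation}\label{eq:basic}
D(\gamma)\ge\frac{\Phi(Mr)}{2M^2}-\eta-\frac{2\lambda c_\Psi r}\kappa
\quad\text{if }\|X\gamma\|_\circ=r,\ \Psi(\gamma)\le Ar,\ \kappa\|\gamma\|_2\le r.
\end{equation}

\smallskip\noindent\textbf{Bound for the fluctuation.}
By Lemma~\ref{lem:tal}, $\sup_{\gamma\in r\B_A}\langle z,X\gamma\rangle\le r(\lambda A/c_0+\Delta)$. Lemmas~\ref{lem:contr} and~\ref{lem:transfer} then show that, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:eta}
\eta\le4r(\lambda A/c_0+\delta_t).
\end{equation}

\smallskip\noindent\textbf{Part (a).}
Work on the event where \eqref{eq:eta} holds and $\Psi^d(S_n)\le\lambda/c_0$. By \eqref{eq:subgrad} and \eqref{eq:P},
\[
0\ge D(\hat\gamma)\ge(2\lambda/\bar c)\Psi(\hat\gamma)-2\lambda\Psi_\Omega(\hat\gamma).
\]
So $\hat\gamma\in\Gamma_0$, which gives $\kappa\|\hat\gamma\|_2\le\|X\hat\gamma\|_\circ$ and $\Psi(\hat\gamma)\le A\|X\hat\gamma\|_\circ$. Suppose that $\|X\hat\gamma\|_\circ\ge r$. Then $\gamma=r\hat\gamma/\|X\hat\gamma\|_\circ$ meets the conditions of \eqref{eq:basic}, and $D(\gamma)\le0$ by convexity. However,
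\[
\eta+\frac{2\lambda c_\Psi r}\kappa\le r\Big\{(4\bar c-6)\frac{\lambda c_\Psi}\kappa+4\delta_t\Big\}\le4\bar c\rho r,
\]
so \eqref{eq:r} and \eqref{eq:basic} give $D(\gamma)>0$. This contradiction proves (a).

\smallskip\noindent\textbf{Parts (b) and (c).}
Part (b) is the case $o=0$ of (c). Let $\tilde D$ be the analogue of $D$ for the corrupted responses. The term of $R(u)$ indexed by $(i,j)$ lies in $[-|u_{ij}|,|u_{ij}|]$ whatever the responses are. Hence $\tilde D\ge D-r\chi_o(A)$ on $r\B_A$.

Consider the norm $N(\gamma)=\max\{\|X\gamma\|_\circ,\Psi(\gamma)/A\}$. We claim that $\kappa\|\gamma\|_2\le N(\gamma)$ for all $\gamma$. On $\Gamma_1$ this is Assumption~\ref{ass:RE}. Off $\Gamma_1$ it follows from $A\ge2\bar cc_\Psi/\kappa$.

Work on the event where \eqref{eq:eta} holds and $\Delta\le\delta_t$. It has probability at least $1-2e^{-t}$ and does not depend on the corruption. Following \citet{LM}, we split the sphere $N(\gamma)=r$ into two parts. If $\Psi(\gamma)=Ar$, then \eqref{eq:subgrad}, \eqref{eq:P} and Lemma~\ref{lem:tal} give
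\[
\tilde D(\gamma)\ge r\Big\{\frac{2\lambda A}{\bar c}-\delta_t-\frac{2\lambda c_\Psi}\kappa-\chi_o(A)\Big\}\ge r(4\rho-2\rho)>0 .
\]
If $\|X\gamma\|_\circ=r$, then \eqref{eq:r}, \eqref{eq:basic} and \eqref{eq:eta} give
\[
\tilde D(\gamma)>r\Big\{8\bar c\rho-8(\bar c-2)\rho-4\delta_t-\frac{2\lambda c_\Psi}\kappa-\chi_o(A)\Big\}\ge12\rho r>0 .
\]
Since $\tilde D$ is convex and $\tilde D(0)=0$, every minimizer has $N(\hat\gamma)<r$. This proves (b) and (c). The last statement of the theorem is Lemma~\ref{lem:noise}(iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Lin}]
Testing (A1) on a coordinate vector in $\Omega$ gives $b_2\le b_1^2$. Condition (A2) forces $2b_3W\le1$. Since $c_p^2c_\Psi^2\ge|\Omega|$ and $\bar c>2$, these imply $272|\Omega|\mathcal E\le1$. Thus $n\ge272^2|\Omega|^2\log p$. Since $p\ge3$, each of $1$, $t$ and $\log g$ is at most $n\mathcal E^2$. Using $\|X_{\G_l}\|_\op\le\|X_{\G_l}\|_F\le b_1\sqrt{nd_l}$, we get
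\[
q_t\le\frac{2(1+\sqrt6)}{\sqrt3}\,\frac{n+1}{n-1}\,b_1c_p\mathcal E\le4b_1c_p\mathcal E .
\]
This is the second inequality of the corollary.

Take $\kappa=\sqrt{2b_2}$, $A=\bar cc_\Psi/\kappa$, and $M$ as in \eqref{eq:Mb}. By \eqref{eq:HKZ} and a union bound, $\pr(\Psi^d(S_n)>q_{x-1})\le e^{-x}$ for all $x>0$. In particular $\lambda^*\le c_0q_t$. Since $\sup_{\gamma\in r\B_A}\langle z,X\gamma\rangle\le rA\Psi^d(S_n)$, Lemmas~\ref{lem:contr} and~\ref{lem:transfer} give $\eta\le4rAq_t$ with probability at least $1-e^{-t}$. On this event,
\[
\eta+\frac{2\lambda^*c_\Psi r}\kappa\le\frac{(4\bar c+2c_0)c_\Psi q_t}\kappa\,r\le ar,\qquad a:=\frac{4c_0\bar cc_\Psi q_t}\kappa .
\]
The argument of part (a) now applies to every $r>\omega_F(2Ma)/M$. It gives $\kappa\|\hat\gamma\|_2\le\omega_F(2Ma)/M$ with the stated probability. Finally,
\[
2Ma=8b_1c_pc_0\bar c^2c_\Psi^2q_t/b_2\le\tfrac{32}{34}\,b_3W .
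\]
Lemma~\ref{lem:noise}(iv) yields $\|\hat\gamma\|_2\le2a/(\kappa b_3)$, which is the first inequality.
\end{proof}

\section{Proof of the Lower Bound (Theorem~\ref{thm:lower})}
Let $r$ be the minimum in the statement. We may assume $r>0$. Put $u=-rXv$ and $x=m\kappa_vr$, so that $\Phi(x)\le m\rho_vx/8$. The numbers $\theta_{ij}=|u_{ij}|/x$ satisfy $\Av\theta_{ij}\le m^{-2}$ and $\Av\theta_{ij}^2\le m^{-2}$. By Lemma~\ref{lem:noise}(ii),
\[
\bar R(u)\le2m^{-2}\Phi(x)\le\lambda\Psi(v)r/4 .
\]
Changing $\epsilon_i$ changes $R(u)$ by at most $a_i=\frac4{n(n-1)}\sum_j|u_{ij}|$. The Cauchy--Schwarz inequality gives $\sum_ia_i^2\le16r^2\kappa_v^2/n$. The bounded differences inequality states that $\pr\{R(u)-\bar R(u)>y\}\le\exp(-2y^2/\sum_ia_i^2)$. Taking $y=\lambda\Psi(v)r/4$, we find that $R(u)\le\lambda\Psi(v)r/2$ except with probability $\exp(-n\rho_v^2/128)$.

Since $r\le\|\beta^*\|_2$, we have $\Psi(\beta^*-rv)-\Psi(\beta^*)=-r\Psi(v)$. Therefore, on the event above,
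\[
D(\hat\gamma)\le D(-rv)\le-\lambda\Psi(v)r/2 .
\]
On the other hand, $\Psi^d(S_n)\le\lambda$ with probability at least $1-\alpha_0$. Then \eqref{eq:subgrad} and \eqref{eq:P} give $D(\hat\gamma)\ge-2\lambda c_\Psi\|\hat\gamma\|_2$. Comparing the two bounds proves the theorem. \qed

\section{Proof of the Bounds for Sub-Gaussian Designs (Theorem~\ref{thm:random})}
We use the matrix deviation inequality of \citet{Liaw}. Let $Z$ have $k$ independent isotropic rows with $\psi_2$ norm at most $K$. Let $T$ be a symmetric subset of the unit ball, with Gaussian width $w(T)=E\sup_{\theta\in T}\langle G,\theta\rangle$ for standard normal $G$. Then, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:dev}
\sup_{\theta\in T}\big|\|Z\theta\|_2-\sqrt k\|\theta\|_2\big|\le C_K\{w(T)+\sqrt x\}.
\end{equation}

Put $A_0=C_1\sqrt n\rho_n$, where $C_1\ge2\bar c\sqrt K$ is fixed in Step~5, and put $\tau=(C_1+1)\rho_n$. In Steps~1--4, $C$ denotes constants that depend on $K,c_0,\alpha_0$ but not on $C_1$. For (a) and (b) we may assume that $\rho_n$ is smaller than a constant chosen after $C_1$. Otherwise the bound is infinite once the constant in the theorem is large enough. Both penalties satisfy $\Psi\ge\Psi_S$ and $c_\Psi^2\ge\log(eg)$.

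\paragraph{Step 1: the design event.}
Let $\mathcal C=\{\gamma:\|\Sigma^{1/2}\gamma\|_2\le1,\ \Psi(\gamma)\le A_0\}$. By \eqref{eq:HKZ} and Lemma~\ref{lem:dual},
\[
w(\Sigma^{1/2}\mathcal C)\le A_0\,E\Psi^d(\Sigma^{1/2}G)\le3\sqrt KA_0 .
\]
Let $\vartheta=\vartheta(K)$ be a small constant. Apply \eqref{eq:dev} on $\Sigma^{1/2}\mathcal C$ with $x=t$, first to all rows and then to the single row $n^{-1/2}\sum_iZ_i$, which is isotropic with $\psi_2$ norm at most $CK$. For $k\in\{o,\lceil\vartheta n\rceil\}\setminus\{0\}$, apply it also to every set of $k$ rows with $x=t+k\log(en/k)$. With probability at least $1-8e^{-t}$, every $u=X\gamma$ with $\gamma\in\mathcal C$ then satisfies
\begin{gather}
\big|n^{-1/2}\|u\|_2-\|\Sigma^{1/2}\gamma\|_2\big|\le C\tau\le\tfrac14,\qquad|\bar u|\le C\tau\le\tfrac14,\label{eq:E1}\\
\max_{|I|=k}\|u_I\|_2\le C\big\{\sqrt{k\log(en/k)}+\tau\sqrt n\big\}.\label{eq:E2}
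\end{gather}
Next apply \eqref{eq:dev} to the unit ball of each subspace $\Sigma^{1/2}\R^{\G_l}$, whose width is at most $\sqrt{d_l}\le\sqrt n$. Take $x=t+\log g\le n$. This gives $\phi\le C$ with probability at least $1-2e^{-t}$. By Lemma~\ref{lem:norms}, $\lambda\le C/\sqrt n$. We now fix a design with all these properties.

\paragraph{Step 2: the RE condition.}
If $\gamma\in\mathcal C$ and $\|\Sigma^{1/2}\gamma\|_2=1$, then \eqref{eq:E1} gives $\|X\gamma\|_\circ^2\ge2(9/16-1/16)=1$. By homogeneity,
\[
\Psi(\gamma)\le A_0\|\Sigma^{1/2}\gamma\|_2\quad\Longrightarrow\quad\|X\gamma\|_\circ\ge\|\Sigma^{1/2}\gamma\|_2 .
\]
Since $A_0\ge2\bar c\sqrt Kc_\Psi$, Assumption~\ref{ass:RE} holds on $\Gamma_1\supset\Gamma_0$ with $\kappa=K^{-1/2}$. The implication also excludes $\|\Sigma^{1/2}\gamma\|_2>1$ for $\gamma\in\B_{A_0}$. Hence $\B_{A_0}\subset\mathcal C$.

\paragraph{Step 3: the spread constant.}
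Let $u\in X\B_{A_0}$ with $\|u\|_\circ=1$, and let $I$ index its $\lceil\vartheta n\rceil$ largest entries in modulus. Recall that $1/n\le\rho_n^2$. For small $\vartheta$ and $\rho_n$, \eqref{eq:E2} gives $\|u_I\|_2^2\le n/32$. So $|u_i|\le B:=(32\vartheta)^{-1/2}$ outside $I$. If $|u_{ij}|>2B$, the larger of $|u_i|$ and $|u_j|$ has its index in $I$. Hence
\[
\Av u_{ij}^2\,\mathbb I\{|u_{ij}|>2B\}\le8\|u_I\|_2^2/n\le1/4 .
\]
With $M=4B$, the remaining pairs contribute at least $\frac23\cdot\frac34=\frac12$ to \eqref{eq:spread}. So $M$ is a spread constant at every radius $A\le A_0$.

\paragraph{Step 4: corrupted responses.}
Let $o\ge1$, $|O|=o$ and $u\in X\B_{A_0}$. Since $(o/n)\|u\|_1\le\max_{|I|=o}\|u_I\|_1$,
\[
\frac4{n(n-1)}\sum_{i\in O}\sum_j|u_{ij}|\le\frac4n\|u_O\|_1+\frac{4o\|u\|_1}{n(n-1)}\le\frac{12\sqrt o}n\max_{|I|=o}\|u_I\|_2 .
\]
By \eqref{eq:E2} and $o/n\le\rho_n$, we obtain $\chi_o(A_0)\le C\rho_n\{1+(C_1+1)\sqrt{\rho_n}\}\le2C\rho_n$ for small $\rho_n$.

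\paragraph{Step 5: parts (a) and (b).}
We have shown that $\lambda c_\Psi/\kappa+\delta_t+\chi_o(A_0)\le C_2\rho_n$, where $C_2$ does not depend on $C_1$. Fix $C_1=2\bar c\max\{C_2,\sqrt K\}$ and take $\rho=C_2\rho_n$. Since $\lambda\ge n^{-1/2}$, we have $A=2\bar c\rho/\lambda\le A_0$, and so $\chi_o(A)\le\chi_o(A_0)$. Theorem~\ref{thm:upper}(c), applied conditionally on $X$, proves the first claim of (a). The total failure probability is at most $(8+2+2)e^{-t}$. The second claim is Lemma~\ref{lem:noise}(iii).

For (b), Step~2 and Remark~\ref{rem:mc} give $\lambda^*>0$. We use Theorem~\ref{thm:upper}(a), whose radius $\bar cc_\Psi/\kappa$ is at most $A_0$ for any penalty level.

\paragraph{Step 6: part (c).}
Apply \eqref{eq:dev} in the single direction $\Sigma^{1/2}v$ with $x=n$. With probability at least $1-2e^{-n}$, we get $\|Xv\|_\circ\le C_3$ for a constant $C_3=C_3(K)$. Now apply Theorem~\ref{thm:lower} conditionally on $X$, with $\kappa_v=C_3$ and $m=1$. By \eqref{eq:v} and $\lambda\ge n^{-1/2}$, we have $\rho_v\ge c_\Psi/(3C_3\sqrt n)$, and (c) follows. \qed

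\end{document}
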